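# Matching bounds for the complexity exponent of the inexact fixed matrix iteration for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact fixed matrix iteration of Y. Lei (Numer. Algor. 69, 227–251, 2015) solves linear inequalities in a least squares sense by taking $s$ LSQR steps in each outer iteration. We study the number of outer iterations needed, in exact arithmetic, to reach accuracy $\varepsilon$ in the objective relative to the initial distance from the solution set. The worst case is taken over systems of all sizes with condition number at most $\kappa$. With one inner step, or with exact inner solves, this number is $O(1/\varepsilon)$. We prove that for every fixed $s\ge2$ and every $\kappa>1$ the exponent of $1/\varepsilon$ exceeds one, and we determine the excess up to absolute constant factors. For $2\le s\le\kappa$ the exponent has order $\sqrt{\kappa/s}$. The lower bounds hold for consistent systems whose size, for fixed $s$ and $\kappa$, is $O(\log(1/\varepsilon))$.

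**Keywords** Linear inequalities · Inexact fixed matrix iteration · Krylov subspace · LSQR method · Iteration complexity · Lower bounds

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be nonzero and let $b\in\mathbb R^m$. A least squares solution of the possibly inconsistent system $Ax\ge b$ is a solution of

$$\min_{x\in\mathbb R^n} f(x)=\|(b-Ax)_+\|^2. \tag{1.1}$$

We write $f^*$ for the minimum, $\mathbb X$ for the nonempty solution set, and $\kappa(A)$ for the ratio of the largest to the smallest nonzero singular value of $A$.

Newton-type methods for (1.1) work with a changing submatrix of $A$ [3, 6]. The fixed matrix (FM) iteration of Dax [4] solves a least squares problem with the whole matrix at every step. Lei [9] replaced that solve by $s$ steps of LSQR [13].

**Algorithm IFM($s$)** (Lei [9, Section 3]) Choose $x_1$. For $k=1,2,\ldots$:

Step 1: Put $y_k=(b-Ax_k)_+$ and $g_k=A^Ty_k$.

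Step 2: Let $u_k$ minimize $\|Au-y_k\|$ over $\mathcal K_s=\operatorname{span}\{g_k,A^TAg_k,\ldots,(A^TA)^{s-1}g_k\}$.

Step 3: Put $x_{k+1}=x_k+u_k$.

Algorithm FM minimizes over $\operatorname{Range}(A^T)$ in Step 2. Lei proved that $g_k\to0$ for every $s$, using the inequality

$$f(x_{k+1})\le f(x_k)-\|Au_k\|^2; \tag{1.2}$$

see [9, (3.9)]. No rate is given there. In many of the experiments in [9], a small $s>1$ gave about the same number of outer iterations as Algorithm FM. We ask how much of this can be guaranteed.

For a fixed system, the error bounds of Hoffman [7] and Luo and Tseng [10] lead to linear rates, but their constants are not controlled by $\kappa(A)$. Algorithms FM and IFM(1) also have a uniform guarantee. Each is a gradient method in a fixed metric, so the classical $O(1/k)$ bound in terms of the initial distance applies [12]. For other $s$, one can regard the truncation as a relative error in a gradient. Vernimmen and Glineur [15] bound the gradient norm under such errors, and Vasin et al. [14] bound the objective under strong convexity or after regularization. To our knowledge, no earlier publication gives the rate of IFM($s$) in terms of the initial distance.

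Put $R=\|A\|_2\operatorname{dist}(x_1,\mathbb X)$. Let $N_{s,\kappa}(\varepsilon)$ be the least $k$ such that IFM($s$) satisfies

$$f(x_k)-f^*\le\varepsilon R^2 \tag{1.3}$$

for all $m,n,A,b,x_1$ with $\kappa(A)\le\kappa$. Let $\underline\nu(s,\kappa)$ and $\overline\nu(s,\kappa)$ be the lower and upper limits of $\log N_{s,\kappa}(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Define

$$q=\frac{\kappa-1}{\kappa+1},\qquad \omega=\frac{q^{2s}}{\sqrt{1-q^{2s}}}.$$

In this paper we prove that there is an absolute constant $c>0$ such that

$$1+c\,\omega\le\underline\nu(s,\kappa)\le\overline\nu(s,\kappa)\le1+17\,\omega\qquad\text{for all } s\ge2,\ \kappa>1. \tag{1.4}$$

Thus no fixed $s\ge2$ retains the $O(1/k)$ rate. For $2\le s\le\kappa$, $\omega$ lies between absolute multiples of $\sqrt{\kappa/s}$. In particular, for $\kappa\ge2$, passing from one inner step to two changes the worst-case count from $O(1/\varepsilon)$ to $\varepsilon^{-\Theta(\sqrt\kappa)}$.

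Section 2 establishes two properties of the LSQR step. Section 3 proves the upper bound in (1.4), Section 4 constructs the examples for the lower bound, and Section 5 contains concluding remarks.

## 2 The LSQR step

We scale the system so that $\|A\|_2=1$ and regard $M=A^TA$ as an operator on $\operatorname{Range}(A^T)$. Its spectrum lies in $[\kappa^{-2},1]$. We write $\|v\|_W^2=\langle v,Wv\rangle$ and

$$T=T_s\!\left(\frac{\kappa^2+1}{\kappa^2-1}\right)=\frac{q^s+q^{-s}}2,$$

where $T_s$ is the Chebyshev polynomial.

Drop the index $k$ and let $g\neq0$. The step $u$ is the $s$th conjugate gradient iterate for $Mu=g$. The vectors of $\mathcal K_s$ are $M^{-1}(I-p(M))g$ with $\deg p\le s$ and $p(0)=1$. Hence

$$E:=\langle g,u\rangle=\|u\|_M^2=\max_p\,\langle g,M^{-1}(I-p(M)^2)g\rangle. \tag{2.1}$$

The first lemma says that $u$ makes an angle of at most $60^\circ$ with some Tikhonov step $(M+\delta I)^{-1}g$, in the metric of that step. Statistical comparisons between conjugate gradients and other regularization methods appear in [8]. The averaging in our proof is the standard minimal residual smoothing [16].

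**Lemma 1** *Let $s\ge2$. There is $\delta\in[0,s^{-2}]$, depending on $g$, such that*

$$\|u\|_{M+\delta I}^2\le2E,\qquad \|g\|_{(M+\delta I)^{-1}}^2\le2E. \tag{2.2}$$

*Proof* If $Mu=g$, take $\delta=0$. Otherwise let $u^{(j)}$ be the $j$th conjugate gradient iterate, with $u^{(0)}=0$. The residuals $r_j=g-Mu^{(j)}$, $0\le j<s$, form an orthogonal basis of $\mathcal K_s$. Since $g-Mu\perp\mathcal K_s$,

$$\langle r_j,u\rangle=E-\|u^{(j)}\|_M^2\in[0,E].$$

Define $h>0$ by $h^{-2}=\sum_{j<s}\|r_j\|^{-2}$. Then $\|u\|^2\le E^2/h^2$, so the first inequality holds for $\delta=\min\{h^2/E,s^{-2}\}$.

Suppose $\delta=h^2/E$. The convex combination $v=h^2\sum_{j<s}u^{(j)}/\|r_j\|^2$ satisfies $\|v\|_M^2\le E$ and $\|g-Mv\|=h$. For every $w$,

$$\langle g,w\rangle\le\sqrt E\,\|w\|_M+h\|w\|\le\sqrt{2E}\,\|w\|_{M+\delta I},$$

which is the second inequality.

Suppose $\delta=s^{-2}$. Let $p$ be the Chebyshev polynomial of degree $s$ for $[\delta,1]$, normalized by $p(0)=1$. As $T_s(\frac{1+\delta}{1-\delta})\ge1+2s^2\delta=3$, we have $p^2\le1/9$ on $[\delta,1]$. Also, $p^2$ is convex on $[0,\delta]$. Hence $1-p(\lambda)^2\ge\frac89\min\{1,\lambda/\delta\}\ge\frac89\lambda/(\lambda+\delta)$ on $[0,1]$, and (2.1) gives the second inequality. □

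We next describe a family of systems on which the step has a closed form. It uses $s+1$ Chebyshev points, as in the worst-case analysis of conjugate gradients [5].

Fix $s\ge2$ and $\kappa>1$. Let $\kappa^{-2}=\lambda_0<\cdots<\lambda_s=1$ be the extreme points of the Chebyshev polynomial of degree $s$ for $[\kappa^{-2},1]$. Define $\mu_i$ by

$$p(0)=\sum_{i=0}^s\mu_ip(\lambda_i)\qquad(\deg p\le s).$$

Then $\sum\mu_i=1$. By the barycentric formula [1], $\mu_i$ is a fixed positive multiple of $(-1)^i/\lambda_i$, halved for $i=0$ and $i=s$. Taking for $p$ the Chebyshev polynomial gives $\sum|\mu_i|=T$.

Let $J_1$ consist of the odd indices, let $J_2=\{2\}$, and let $J_0$ consist of the remaining indices. Put $l_j=\sum_{i\in J_j}\mu_i$, $\alpha=-l_1$ and $\beta=l_2$. Since $\mu_2<|\mu_1|$ and $\mu_2\le2\mu_0$,

$$\alpha=\frac{T-1}2,\qquad 0<\beta<\alpha,\qquad l_0=1+\alpha-\beta>1,\qquad \beta\le2l_0,\qquad l_0\ge\frac T6. \tag{2.3}$$

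A *typed space* is a real Hilbert space with an orthonormal basis in which each basis vector has type 0, 1 or 2. Split a vector by type as $g=g^{(0)}+g^{(1)}+g^{(2)}$, and put $\gamma_j=\|g^{(j)}\|^2$. If all $\gamma_j$ are positive, define

$$D=\sum_j\frac{l_j^2}{\gamma_j},\qquad \pi_j=1-\frac{l_j}{\gamma_jD},\qquad U(g)=\sum_j\pi_jg^{(j)}. \tag{2.4}$$

If some $\gamma_j$ vanishes, put $\pi_0=\pi_1=\pi_2=1$ and $U(g)=g$.

In the first case, $\|U(g)-g\|^2=\|g\|^2-\langle g,U(g)\rangle=1/D$. Moreover $D\ge l_j^2/\gamma_j$, and $D\|g\|^2\ge T^2$ by the Cauchy–Schwarz inequality. It follows that $U$ is continuous and that, in both cases,

$$\|U(g)-g\|\le\frac{\|g\|}T,\qquad 0<\pi_0\le1,\qquad 1\le\pi_1\le1+\frac1\alpha,\qquad \pi_2\le1. \tag{2.5}$$

In particular $\langle g,U(g)\rangle>0$ for $g\ne0$. Clearly $U(tg)=tU(g)$ for real $t$. When all $\gamma_j$ are positive, we also have

$$\alpha\pi_1=l_0\pi_0+\beta\pi_2,\qquad |1-\pi_j|\le\alpha\gamma_0/\gamma_j\quad(j=1,2). \tag{2.6}$$

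**Lemma 2** *Let $Bz\ge h$ be a system of $m_0$ inequalities on a typed space of dimension $d$, with $\|B\|_2\le1$ and a feasible point $z^*$. Let*

$$z_{k+1}=z_k+U\big(B^T(h-Bz_k)_+\big). \tag{2.7}$$

*For every $N$ there is a consistent system $Ax\ge b$ with $\kappa(A)=\kappa$, with $n\le s(d+2)$ columns and $m_0+n$ rows, and a starting point with $R\le\kappa\|z_1-z^*\|$, for which IFM($s$) satisfies $f(x_k)=\|(h-Bz_k)_+\|^2$ for $k\le N$.*

*Proof* After adding at most two unused coordinates, all types occur. Replace each coordinate of type $j$ by a block of coordinates indexed by $J_j$. Let $M$ be diagonal, with entries $\lambda_i$, $i\in J_j$, on this block. Let the isometry $V$ send the original basis vector to the unit vector $(\sqrt{\mu_i/l_j})_{i\in J_j}$ in its block. Put

$$A=\begin{pmatrix}BV^T\\(I-VB^TBV^T)^{1/2}\end{pmatrix}M^{1/2},\qquad b=\begin{pmatrix}h\\h'\end{pmatrix},\qquad x_k=M^{-1/2}Vz_k.$$

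Then $A^TA=M$. Choose $h'$ so negative that the last $n$ inequalities hold at $x_1,\ldots,x_N$ and at $M^{-1/2}Vz^*$. The claims about consistency, $R$ and $f(x_k)$ follow.

It remains to identify the step. With $g=B^T(h-Bz_k)_+$ we have $A^Ty_k=M^{1/2}Vg$. For the Krylov vector $u=M^{-1/2}(I-p(M))Vg$,

$$\|Au-y_k\|^2=\|y_k\|^2-\|g\|^2+\sum_j\gamma_j\sum_{i\in J_j}\frac{\mu_i}{l_j}\,p(\lambda_i)^2.$$

The values $p(\lambda_i)$ are subject only to $\sum\mu_ip(\lambda_i)=1$. If all $\gamma_j>0$, the minimizer has $p(\lambda_i)=l_j/(\gamma_jD)$ for $i\in J_j$. Otherwise the last sum can be made zero. In both cases $u_k=M^{-1/2}VU(g)=x_{k+1}-x_k$. □

## 3 The upper bound for the IFM iteration

The iterates may move away from a solution. The next lemma modifies the classical $O(1/k)$ argument [12] to allow for this.

**Lemma 3** *Let $W$ be symmetric with $M\preceq W\preceq\Gamma M$, and let $\Omega\ge1$. Suppose that the steps of Algorithm IFM($s$) or FM satisfy*

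$$\|u_k\|_W\|g_k\|_{W^{-1}}\le\Omega E_k,\qquad E_k=\langle g_k,u_k\rangle. \tag{3.1}$$

*Then, for $0<\varepsilon<1$, (1.3) holds whenever $k\ge1+8\Gamma\Omega^2\varepsilon^{1-2\Omega}$.*

*Proof* Let $x^*$ be the solution nearest to $x_1$. Put $e_j=x^*-x_j\in\operatorname{Range}(A^T)$ and $\Delta_j=f(x_j)-f^*$. The 2-Lipschitz continuity of $\nabla f$, convexity and (1.2) give

$$\Delta_1\le R^2,\qquad \langle g_j,e_j\rangle\ge\Delta_j/2,\qquad \Delta_{j+1}\le\Delta_j-E_j.$$

Suppose that $\Delta_k>\varepsilon R^2$, and let $j<k$. In any inner product space,

$$2\langle u,e\rangle\langle v,e\rangle\ge(\langle u,v\rangle-\|u\|\|v\|)\,\|e\|^2.$$

This is the Cauchy–Schwarz inequality for $u$ and the reflection of $v$ in the line through $e$. Applied in the $W$ inner product with $v=W^{-1}g_j$, it yields

$$-2\langle u_j,We_j\rangle\le2(\Omega-1)\frac{E_j}{\Delta_j}\|e_j\|_W^2.$$

Put $Q_j=\|e_j\|_W^2+\Gamma\Delta_j$. Since $\|u_j\|_W^2\le\Gamma E_j$ and $E_j/\Delta_j\le\log(\Delta_j/\Delta_{j+1})$,

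$$Q_{j+1}\le Q_j\Big(1+2(\Omega-1)\frac{E_j}{\Delta_j}\Big)\le Q_j\Big(\frac{\Delta_j}{\Delta_{j+1}}\Big)^{2\Omega-2}.$$

Hence $\|e_j\|_W^2\le2\Gamma R^2\varepsilon^{2-2\Omega}$. From $\|u_j\|_W^2\ge E_j$ and (3.1) we get $\|g_j\|_{W^{-1}}^2\le\Omega^2E_j$, and so $\Delta_j^2\le4\Omega^2E_j\|e_j\|_W^2$. Therefore

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{E_j}{\Delta_j^2}\ge\frac{\varepsilon^{2\Omega-2}}{8\Gamma\Omega^2R^2}.$$

Summing over $j<k$ gives $k-1<8\Gamma\Omega^2\varepsilon^{1-2\Omega}$. □

*Remark 1* We can take $\Omega=1$ for Algorithm FM with $W=M$, and for IFM(1) with $W=I$. Both therefore reach (1.3) in $O(1/\varepsilon)$ iterations.

For $s\ge2$, the metric in Lemma 1 varies between $M$ and $M+s^{-2}I$. The geometric mean of these two metrics produces the square root in (1.4).

**Theorem 1** *For all $s\ge2$ and $\kappa>1$,*

$$\overline\nu(s,\kappa)-1\le\min\left\{\frac{4q^{2s}}{1-q^{2s}},\ 4\Big(1+\frac{\kappa^2}{s^2}\Big)^{1/4}\right\}\le17\,\omega.$$

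*Proof* By Lemma 3, $\overline\nu-1\le2\Omega-2$ whenever (3.1) holds with $\Gamma$ and $\Omega$ depending only on $s$ and $\kappa$.

First take $W=M$. Inserting the Chebyshev polynomial in (2.1) gives $E\ge(1-T^{-2})\|g\|_{M^{-1}}^2$. So we may take $\Omega=(1-T^{-2})^{-1/2}=(1+q^{2s})/(1-q^{2s})$, which gives the first bound.

Now take $W=(M(M+s^{-2}I))^{1/2}$ and $\Gamma=(1+\kappa^2/s^2)^{1/2}$. With $\delta$ from Lemma 1, we have $M+\delta I=\varphi(M)W$, where $\varphi>0$ and

$$\varphi(\lambda)^2=\frac{\lambda+\delta}{\lambda}\cdot\frac{\lambda+\delta}{\lambda+s^{-2}}.$$

The first factor is nonincreasing and at least 1. The second is nondecreasing and at most 1. On $[\kappa^{-2},1]$ we thus have

$$\frac{\kappa^{-2}+\delta}{\kappa^{-2}+s^{-2}}\le\varphi^2\le\frac{\kappa^{-2}+\delta}{\kappa^{-2}},$$

so $\max\varphi/\min\varphi\le\Gamma$. By (2.2), $\|u\|_W^2\le2E/\min\varphi$ and $\|g\|_{W^{-1}}^2\le2E\max\varphi$. Hence (3.1) holds with $\Omega=2\sqrt\Gamma$, which gives the second bound.

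If $q^{2s}\le1/2$, the first bound is at most $4\sqrt2\,\omega$. If $q^{2s}>1/2$, the inequality $1-q^{2s}\le4s/\kappa$ shows that the second is at most $4\cdot17^{1/4}(1-q^{2s})^{-1/2}\le17\omega$. □

## 4 Worst-case examples

We make the iteration follow a polygon along which the residual decreases while the distance from a fixed feasible point grows geometrically. Convex functions with prescribed descent paths were built by Bolte and Pauwels [2], and fixing the data as a method runs is an idea of Nemirovsky and Yudin [11]. Here the function must have the form (1.1) and the steps must be true LSQR steps.

Let $\mathbb H=\bigoplus_{j\in\mathbb Z}\mathbb H_j$ be a sum of copies of a finite-dimensional typed space, and let $S$ shift $\mathbb H_j$ onto $\mathbb H_{j+1}$. For $i\in\mathbb Z$, let $v_i\ne0$ be finitely supported and let $d_i$ be a positive multiple of $U(v_i)$. Suppose that, for an integer $P\ge1$ and some $\phi\in(0,1)$,

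$$v_{i+P}=\tfrac12\phi\,Sv_i,\qquad d_{i+P}=2Sd_i. \tag{4.1}$$

Define vertices, levels and affine functions by

$$w_i=-\sum_{j<i}d_j,\qquad F_i=\sum_{j\ge i}\langle v_j,d_j\rangle,\qquad \ell_i(z)=F_i+\langle v_i,z-w_i\rangle.$$

Then $\ell_i(w_i)=F_i$, $\ell_i(w_{i+1})=F_{i+1}$, $F_{i+P}=\phi F_i$ and $\ell_{j+P}(w_{i+P})=\phi\,\ell_j(w_i)$. We call these data a *staircase of ratio $\phi$* if the following hold.

(S1) $\langle v_i-v_{i+1},U(g)\rangle>0$ for every $i$ and every $g$ in the segment $[v_i,v_{i+1}]$.

(S2) $\ell_j(w_i)<F_i$ whenever $i\le j-2$ or $i\ge j+3$.

(S3) $\ell_j(w_i)<0$ whenever $|i-j|$ is sufficiently large.

**Lemma 4** *Suppose that a staircase of ratio $\phi$ exists for the given $s$ and $\kappa$. There are $c_1,c_2>0$ such that, for every integer $L\ge1$ and $\varepsilon_L=c_1\phi^{2L}/L$, some consistent system with $\kappa(A)=\kappa$ and $O(L)$ rows and columns has a starting point for which IFM($s$) satisfies*

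$$f(x_k)>\varepsilon_LR^2\qquad\text{for all }k\le c_24^L/\varepsilon_L. \tag{4.2}$$

*The constants depend only on $s$, $\kappa$ and the staircase. Consequently,*

$$\underline\nu(s,\kappa)\ge1+\frac{\log2}{\log(1/\phi)}. \tag{4.3}$$

*Proof* We use a small parameter $\sigma>0$. Constants in $O(\cdot)$ and $\asymp$ depend only on $s$, $\kappa$ and the staircase. The symbol $o(\cdot)$ refers to $\sigma\to0$, uniformly in $L$ and in the indices. By (4.1), for $i\ge0$,

$$F_{i+1}\asymp F_i,\qquad \|v_{i+1}\|\asymp\|v_i\|=O(1),\qquad \|d_i\|\asymp F_i/\|v_i\|.$$

By (S1) and compactness, $\|g\|\asymp\|v_i\|$ and $\langle v_i-v_{i+1},U(g)\rangle\asymp\|v_i\|^2$ on $[v_i,v_{i+1}]$.

*Step 1: Margins.* At the endpoints of the segments, (S1) gives $\ell_j(w_i)<F_i$ for $i=j-1$ and $i=j+2$. So this inequality holds for all $i\notin\{j,j+1\}$. Since the supports are finite, $\ell_j(w_i)$ equals $\ell_j(0)$ for $i\ll j$ and is independent of $i$ for $i\gg j$. Both values are negative by (S3). Up to the scaling (4.1), only finitely many other pairs $(i,j)$ remain. Hence $F_i-\ell_j(w_i)$ is at least a fixed positive multiple of $F_i+F_j$ for $i\notin\{j,j+1\}$.

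Let $\bar w_i=(w_i+w_{i+1})/2$, and let $\Pi_i$ be the broken line through $\bar w_i$, $w_{i+1}$ and $\bar w_{i+1}$. Define $F$ on the polygon by $F=\ell_i$ on $[w_i,w_{i+1}]$. Then $F=\max(\ell_i,\ell_{i+1})$ on $\Pi_i$. Checking the three corners of $\Pi_i$, we find $c_0>0$ with

$$\ell_j\le F-c_0(F_i+F_j)\ \text{ on }\Pi_i\ \text{ for } j\ne i,i+1,\qquad \ell_j(0)\le-c_0F_j\ \text{ for all }j. \tag{4.4}$$

*Step 2: The system.* Consider the inequalities

$$\sigma t\le0,\qquad \tilde\ell_j(z)-t\le0\quad(0\le j\le LP), \tag{4.5}$$

where $\tilde\ell_j(z)=\ell_j(z-\xi_j)$ and the shifts $\xi_j$ are chosen below. Only $O(L)$ coordinates of $z$ occur. The others never move and are discarded at the end.

Adjoin a basis vector $e$ of type 1 and take the unknown to be $\Lambda z+\tau^{-1}te$, where

$$\tau=\sigma/\sqrt{LP+2},\qquad \Lambda=\sigma^{-4}/\tau.$$

In this unknown, the matrix of (4.5) has Frobenius norm $O(\sigma)$, so its norm is at most 1 for small $\sigma$. Put

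$$\eta_j=(\tilde\ell_j(z)-t)_+,\qquad g=\sum_j\eta_jv_j,\qquad G=\sigma^2t_+-\sum_j\eta_j.$$

Iteration (2.7) becomes

$$z_{\rm new}=z-\Lambda^{-2}\big[U(g+\sigma^{-4}Ge)\big]_{\mathbb H},\qquad t_{\rm new}=t-\pi_1\tau^2G, \tag{4.6}$$

where $[\cdot]_{\mathbb H}$ drops the $e$ component and $1\le\pi_1\le1+1/\alpha$.

We run (4.6) in stages $i=0,\ldots,LP-1$, keeping in stage $i$ only the terms $j=i,i+1$ of the sums. Step 4 shows that the omitted terms vanish. Put $\xi_0=0$. At the start of stage $i$, define $\xi_{i+1}=z-\bar w_i$ from the current $z$. We claim that at this moment

$$|\tilde\ell_i(z)-F(\bar w_i)|\le\sigma F_i,\qquad |G|\le\theta_i:=\sigma^7F_i\|v_i\|. \tag{4.7}$$

We start from $z=\bar w_0$ and $t=F(\bar w_0)/(1+\sigma^2)$. Then $\eta_1=0$ by (4.4) applied to $\Pi_{-1}$, so $G=0$ and (4.7) holds for $i=0$.

*Step 3: One stage.* Assume (4.7) and write $z'=z-\xi_{i+1}$. Initially $z'=\bar w_i$. Throughout the stage, $\tilde\ell_{i+1}(z)=\ell_{i+1}(z')$ and $|\tilde\ell_i(z)-\ell_i(z')|\le\sigma F_i$.

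Put $H=\max(\tilde\ell_i(z),\tilde\ell_{i+1}(z))$. Call a state *regular* if $|G|\le2\theta_i$ and $F_{i+2}/2\le H\le2F_i$. The initial state is regular. In a regular state $t<H$, since otherwise $G=\sigma^2t>2\theta_i$. Thus

$$0<H-t\le\eta_i+\eta_{i+1}=\sigma^2t_+-G=O(\sigma^2F_i). \tag{4.8}$$

It follows that $t\asymp F_i$, $\|g\|\asymp\sigma^2F_i\|v_i\|$ and $\sigma^{-4}|G|=O(\sigma\|g\|)$. By continuity and homogeneity of $U$,

$$z_{\rm new}-z=-\Lambda^{-2}\big(U(g)+o(\|g\|)\big),\qquad \|z_{\rm new}-z\|\asymp\tau^2\sigma^3\theta_i=O(\sigma^{10}\|d_i\|). \tag{4.9}$$

As a function of $t>0$, $G$ has slopes in $[\sigma^2,3]$. For small $\sigma$, the update of $t$ therefore keeps $t$ positive and multiplies $G$ by a number in $[0,1-\tau^2\sigma^2]$. The update of $z$ changes $G$ by $O(\tau^2\sigma^3\theta_i)$. After $r$ steps from regular states,

$$|G|\le\big((1-\tau^2\sigma^2)^r+O(\sigma)\big)\theta_i. \tag{4.10}$$

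Let $\psi=\tilde\ell_{i+1}(z)-\tilde\ell_i(z)$, so that initially $-\psi\asymp F_i$. By (S1) and (4.9), each step from a regular state increases $\psi$ by an amount $\asymp\|v_i\|\,\|z_{\rm new}-z\|$. By (4.8), $\eta_i$ and $\eta_{i+1}$ are both positive only in a strip $|\psi|\le C\sigma^2F_i$. While the states are regular, the motion thus has three parts.

(a) Before the strip, $g$ is a positive multiple of $v_i$. So $z'$ travels a length $O(\|d_i\|)$ in directions within an angle $o(1)$ of $-d_i$. Along the ray from $\bar w_i$ in direction $-d_i$, $\psi$ grows at a rate $\asymp\|v_i\|$ and equals $O(\sigma F_i)$ at $w_{i+1}$. This part therefore ends within $o(\|d_i\|)$ of $w_{i+1}$.

(b) The strip is crossed along a path of length $O(\sigma^2\|d_i\|)$.

(c) After the strip, $g$ is a positive multiple of $v_{i+1}$, and $z'$ moves within an angle $o(1)$ of $-d_{i+1}$. Each step lowers $\tilde\ell_{i+1}$ by an amount $\asymp\|v_i\|\,\|z_{\rm new}-z\|$. We end the stage at the first state of this part with $\tilde\ell_{i+1}(z)\le F(\bar w_{i+1})$.

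In all three parts $z'$ stays within $o(\|d_i\|)$ of $\Pi_i$. Together with (4.10), this shows by induction that every state of the stage is regular. The stage ends with $z'$ within $o(\|d_i\|)$ of $\bar w_{i+1}$, after

$$r\asymp\frac{\|d_i\|}{\tau^2\sigma^3\theta_i}\asymp\tau^{-2}\sigma^{-10}\|v_i\|^{-2} \tag{4.11}$$

steps. By (4.10), the final value of $G$ is $o(\theta_{i+1})$.

At the final state, $\eta_i=0$ and $t=F(\bar w_{i+1})+o(F_i)$. If another stage follows, then $\tilde\ell_{i+2}(z)=\ell_{i+2}(\bar w_{i+1})<t$ by (4.4), so $G$ is unchanged when that stage begins. The last step changes $\tilde\ell_{i+1}$ by $O(\sigma^{10}F_i)$. This proves (4.7) for $i+1$.

*Step 4: The omitted terms.* We have $\xi_0=\xi_1=0$. Since $U$ multiplies each coordinate by a scalar, the deviation of $z'$ from $\Pi_l$ in stage $l$ is supported on the coordinates of $v_l$ and $v_{l+1}$. Its norm is $o(\|d_l\|)$. The vector $\xi_{l+2}-\xi_{l+1}$, which is the final value of $z'-\bar w_{l+1}$, has the same two properties. Such vectors are orthogonal to $v_j$ unless $|l-j|=O(1)$.

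Consequently, at each state of stage $i$ there is $w\in\Pi_i$ with

$$t=F(w)+o(F_i),\qquad \tilde\ell_j(z)=\ell_j(w)+o(F_j)\quad(0\le j\le LP).$$

For the same reason, $\tilde\ell_j(0)=\ell_j(0)+o(F_j)$. By (4.4), $\eta_j=0$ for $j\ne i,i+1$, and $(z,t)=(0,0)$ is feasible. So the sequence we constructed is iteration (2.7) for the full, consistent system (4.5).

*Step 5: Counting.* Fix a sufficiently small $\sigma$, independent of $L$, and let constants now depend on it. The starting vector $\Lambda z+\tau^{-1}te$ has squared norm $O(L)$. By (4.11), the last stage takes $\asymp L(2/\phi)^{2L}$ steps. At its end the squared residual is at least $\sigma^2t^2\asymp\phi^{2L}$. Lemma 2 and (1.2) now give (4.2). Finally, $N_{s,\kappa}$ is monotone and $\log(1/\varepsilon_L)\sim2L\log(1/\phi)$, which gives (4.3). □

It remains to find staircases. In both examples, a component of type 1 acts as a switch: when it is absent, $U(g)=g$ and the inner solve is exact. All constants in the examples are absolute.

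### Example 1: small $\alpha$

Let $\rho=\alpha^{-1/4}$ exceed a sufficiently large constant. Let $\mathbb H_j$ have the basis $\mathbf a_j,\mathbf b_j,\mathbf c_j$, of types 0, 1, 2 respectively. Take $P=3$ and

$$\begin{aligned}
v_0&=\mathbf c_0-\mathbf a_0+\mathbf a_{-1},& d_0&=\rho^{-1}v_0,\\
v_1&=\rho\,\mathbf a_0+\rho^{-1}(\mathbf b_0+\mathbf c_0-\mathbf c_1),& d_1&=\rho\,U(v_1),\\
v_2&=\tfrac12\rho\,\mathbf a_0,& d_2&=\rho^{-2}\mathbf a_0.
\end{aligned}$$

By (2.5) and (2.6), the multipliers of $v_1$ satisfy $1\le\pi_1\le2$, $\frac12\le\pi_2\le1$ and $0<\pi_0\le2\rho^{-4}$. Hence $\Sigma=\sum_{r=0}^2\langle v_r,d_r\rangle\le10/\rho$. Put $\phi=1-8\Sigma$ and extend the data by (4.1). Then $F_0=1/8$.

*Conditions (S2) and (S3).* At every vertex, the coordinates along $\mathbf a_{-1},\mathbf a_0$ are $O(1/\rho)$, and those along $\mathbf b_0,\mathbf c_0,\mathbf c_1$ are $O(1)$. Adding up the steps gives, with errors $O(1/\rho)$ and with $\pi_2$ the multiplier of $v_1$,

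$$\langle v_0,w_i\rangle\approx\begin{cases}0,&i\le-2,\\ \pi_2/2,&-1\le i\le1,\\ -\pi_2/2,&i\ge2,\end{cases}\qquad
\langle v_1,w_i\rangle\approx2\langle v_2,w_i\rangle\approx\begin{cases}0,&i\le0,\\ 1,&1\le i\le3,\\ -1,&i\ge4.\end{cases}$$

Thus, for $r=0,1,2$ and $i\le r-2$ or $i\ge r+3$,

$$\ell_r(w_i)\le\tfrac18-\tfrac14+O(1/\rho)<0.$$

*Condition (S1) for $i=0$.* For $g=v_0+tv_1$ with $t>0$, we have

$$\gamma_0\le2+t^2\rho^2,\qquad \gamma_1=t^2\rho^{-2},\qquad \gamma_2\ge1+2t^2\rho^{-2}.$$

By (2.6), the multipliers of $g$ satisfy $\pi_2\ge\frac12$ and $\pi_1\le2\rho^4\pi_0+\pi_2$. Therefore

$$\begin{aligned}
\langle v_0-v_1,U(g)\rangle&=\pi_0\big[1+(1+\rho)(1-t\rho)\big]-\frac{\pi_1t}{\rho^2}+\pi_2\Big[\Big(1-\frac1\rho\Big)\Big(1+\frac t\rho\Big)-\frac t{\rho^2}\Big]\\
&\ge\pi_0\rho(1-4t\rho)+\frac14\Big(1+\frac t\rho\Big).
\end{aligned}$$

The first term on the last line is nonnegative if $4t\rho\le1$. Otherwise $\gamma_0\le33t^2\rho^2$, so (2.6) gives $\pi_1\le34$ and $\pi_0\le34\rho^{-4}$, and that term is at least $-136t/\rho^2$. For large $\rho$ the whole expression is at least $(1+t)/(8\rho)$. Dividing by $1+t$ and using continuity proves (S1) on the closed segment.

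*Condition (S1) for $i=1$.* For $g=tv_1+(1-t)v_2$ with $0<t\le1$,

$$\langle v_1-v_2,U(g)\rangle=\tfrac14\pi_0\rho^2(1+t)+t^{-1}(\pi_1\gamma_1+\pi_2\gamma_2).$$

This is positive because $\pi_1\gamma_1+\pi_2\gamma_2=\gamma_1+\gamma_2+(\alpha-\beta)/D$. At $t=0$ the value is $\rho^2/4$.

*Condition (S1) for $i=2$.* Here $U(g)=g$, and the condition is $\|v_2\|^2>\langle v_2,v_3\rangle>\|v_3\|^2$. It reads $\rho^2>\phi\rho>3\phi^2$, which holds.

Since $\log(1/\phi)=O(1/\rho)$, Lemma 4 gives absolute constants $\alpha_0,c'>0$ with

$$\underline\nu(s,\kappa)-1\ge c'\alpha^{-1/4}\qquad\text{if }\alpha\le\alpha_0. \tag{4.12}$$

### Example 2: large $\alpha$

Let $T$ exceed a sufficiently large constant. Each step is now almost exact, and we accumulate the errors over a long period. Put

$$\delta=\frac1{1000\,T},\qquad K=\lceil2\delta^{-2}\rceil,\qquad P=2K.$$

Period $j$ consists of the indices $jP\le i<(j+1)P$. The basis of $\mathbb H_j$ consists of $\mathbf a_j$ of type 0 and $\mathbf c_j$ of type 2, together with $\mathbf b_i$ of type 1 and $\mathbf e_i$ of type 2 for each $i$ in period $j$. Write $\mathbf c_j^\pm=\mathbf c_j\pm\mathbf a_j$. For even $i$ in period $j$, put

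$$\hat v_i=\mathbf e_i+\mathbf e_{i-1}+\mathbf b_i-\tfrac14\mathbf c_j^++\delta\,\mathbf c_{j-1}^-.$$

These vectors all have $\gamma_0=\frac1{16}+\delta^2$, $\gamma_1=1$ and $\gamma_2=2+\gamma_0$. Their common multipliers are $1+O(1/T)$ by (2.5). Put $\bar\pi=(\pi_2+\pi_0)/2$ and $\zeta=(\pi_2-\pi_0)/2$. By (2.3) and $\gamma_0D\le T^2$,

$$\zeta=\frac{l_0/\gamma_0-\beta/\gamma_2}{2D}\ge\frac{l_0}{4\gamma_0D}\ge\frac1{24T}\ge32\delta. \tag{4.13}$$

For odd $i$ in period $j$, put

$$\hat v_i=\mathbf e_i+\mathbf e_{i-1}+\tfrac14\bar\pi\,\mathbf c_j^++\delta(\mathbf c_{j-1}^--\zeta\mathbf c_{j-1}^+),$$

so that $U(\hat v_i)=\hat v_i$. With a small absolute constant $\vartheta>0$, define for $i$ in period $j$

$$v_i=\vartheta^i\hat v_i,\qquad d_i=2^jU(\hat v_i).$$

Then (4.1) holds with $\phi=2\vartheta^P$.

*Condition (S1).* We have $2\le\|\hat v_i\|^2\le3.2$ and $\langle\hat v_i,\hat v_{i+1}\rangle\ge3/4$. For $g\in[\hat v_i,\hat v_{i+1}]$, (2.5) gives

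$$\langle\hat v_i-\vartheta\hat v_{i+1},U(g)\rangle\ge\tfrac34-O(1/T)-O(\vartheta)>0.$$

By homogeneity this is (S1).

*Conditions (S2) and (S3).* It suffices to consider $\ell_r$ for $r$ in period 0. Since $1\le\langle\hat v_i,U(\hat v_i)\rangle\le3.2$,

$$F_r\le4\vartheta^r,\qquad F_{r+1}\le8\vartheta^{r+1},\qquad F_i\ge\vartheta^i2^{i-r}\ge\tfrac12\vartheta^{r-1}\quad(i<r). \tag{4.14}$$

The multipliers of an even step send $\mathbf c_j^\pm$ to $\bar\pi\mathbf c_j^\pm+\zeta\mathbf c_j^\mp$. So for even $i$ in period $j$, apart from the $\mathbf b$ and $\mathbf e$ coordinates,

$$w_{i+2}-w_i=2^j\big(\tfrac14\zeta\,\mathbf c_j^--\delta(1+\bar\pi)\,\mathbf c_{j-1}^-\big).$$

In particular, all $\mathbf c^+$ components vanish at even vertices. Split $\langle\hat v_r,w_i\rangle=X_i+Y_i+Z_i$ into the contributions of the $\mathbf c^-$ term, the $\mathbf c^+$ terms, and the $\mathbf b,\mathbf e$ terms of $\hat v_r$.

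- $X_i=\delta\langle\mathbf c_{-1}^-,w_i\rangle$ rises during period $-1$ from 0 to $K\delta\zeta/4=O(1)$. It decreases monotonically during period 0, by at most $4K\delta^2$, and is constant afterwards. By (4.13), $X_r\ge4K\delta^2\ge8$.
- $Y_i$ is the effect of at most one step, so $|Y_i|\le\frac18+O(1/T)\le\frac16$.
- $Z_i$ changes only in steps $r-1$, $r$ and $r+1$. We have $Z_i=O(1)$, $Z_r\ge-1$, and $Z_i-Z_{r+1}\le-1+O(1/T)$ for $i\ge r+2$.

For $i\ge r+2$, these facts and (4.14) give

$$\ell_r(w_i)=F_{r+1}+\vartheta^r\langle\hat v_r,w_i-w_{r+1}\rangle\le\vartheta^r\big(8\vartheta+\tfrac13-1+O(1/T)\big)<0.$$

For $i<r$ they give $\ell_r(w_i)=O(\vartheta^r)$, which is less than $F_i$ if $\vartheta$ is small. For $i\ll r$ they give

$$\ell_r(w_i)=F_r-\vartheta^r\langle\hat v_r,w_r\rangle\le\vartheta^r\big(4-8+\tfrac16+1\big)<0.$$

This proves (S2) and (S3).

Since $\log(1/\phi)=O(K)=O(T^2)$, Lemma 4 gives absolute constants $T_*\ge2$ and $c''>0$ with

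$$\underline\nu(s,\kappa)-1\ge c''T^{-2}\qquad\text{if }T\ge T_*. \tag{4.15}$$

The two examples together cover all parameters.

**Theorem 2** *There is an absolute constant $c>0$ such that $\underline\nu(s,\kappa)\ge1+c\,\omega$ for all $s\ge2$ and $\kappa>1$. The bound remains valid if only consistent systems are admitted.*

*Proof* From $\alpha=(1-q^s)^2/(4q^s)$ we get $\omega\le\alpha^{-1/4}$, so (4.12) settles the case $\alpha\le\alpha_0$. If $T\ge T_*$, then $q^s\le1/T$ gives $\omega\le2T^{-2}$, and (4.15) applies.

In the remaining case $\omega\le\alpha_0^{-1/4}$. As $\kappa$ decreases to 1, $T$ increases continuously to infinity. Hence some $\kappa'\in(1,\kappa)$ has $T=T_*$, and

$$\underline\nu(s,\kappa)\ge\underline\nu(s,\kappa')\ge1+c''T_*^{-2}\ge1+c''T_*^{-2}\alpha_0^{1/4}\,\omega.\qquad\square$$

Theorems 1 and 2 prove (1.4). Combining (4.2) with Remark 1 also compares the algorithms on the same systems.

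**Corollary 1** *Fix $s\ge2$ and $\kappa>1$. For every $L$ there are a consistent system with $\kappa(A)\le\kappa$ and $O(L)$ rows and columns, a starting point and a tolerance in (1.3), for which IFM($s$) needs at least a constant times $4^L$ as many outer iterations as either FM or IFM(1). The constants depend only on $s$ and $\kappa$.*

## 5 Concluding remarks

The convergence theorem of [9] can be strengthened to a polynomial rate that depends only on $s$ and $\kappa$. For $s\ge2$, it cannot be strengthened to the $O(1/k)$ rate of Algorithm FM. For such $s$ and $0<\xi<1$, an exponent of at most $1+\xi$ requires $q^{2s}\le\xi/c$ and is guaranteed by $q^{2s}\le\xi/18$. For large $\kappa$ and small $\xi$, this means about $\frac14\kappa\log(1/\xi)$ inner steps.

The loss comes from the dependence of the LSQR polynomial on $y_k$. Suppose one fixed polynomial $p$ is used at every step, with $p(0)=1$ and $0\le p<1$ on $[\kappa^{-2},1]$. The iteration is then a gradient method in the metric $M(I-p(M))^{-1}$, and the classical $O(1/k)$ bound holds for every degree.

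Our results concern a fixed $s$ in exact arithmetic, without the early inner termination used in the experiments of [9]. The examples have rows of very different lengths and the constant $c$ is small, so they do not conflict with those experiments. We have not determined the exact value of the exponent, or whether $\underline\nu=\overline\nu$.

## References

1. Berrut, J.-P., Trefethen, L.N.: Barycentric Lagrange interpolation. SIAM Rev. **46**, 501–517 (2004)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)
3. Bramley, R., Winnicka, B.: Solving linear inequalities in a least squares sense. SIAM J. Sci. Comput. **17**, 275–286 (1996)
4. Dax, A.: A hybrid algorithm for solving linear inequalities in a least squares sense. Numer. Algor. **50**, 97–114 (2009)
5. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–194 (1979)
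6. Han, S.P.: Least squares solution of linear inequalities. Technical Report 2141, Math. Res. Center, University of Wisconsin-Madison (1980)
7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
8. Hucker, L., Reiß, M., Stark, T.: Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542 (2025)
9. Lei, Y.: The inexact fixed matrix iteration for solving large linear inequalities in a least squares sense. Numer. Algor. **69**, 227–251 (2015)
10. Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178 (1993)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Nesterov, Y.: Lectures on Convex Optimization. Springer (2018)
13. Paige, C.C., Saunders, M.A.: LSQR: An algorithm for sparse linear equations and sparse least squares. ACM Trans. Math. Software **8**, 43–71 (1982)
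14. Vasin, A., Krivchenko, V., Kovalev, D., et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)
15. Vernimmen, P., Glineur, F.: Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145 (2025)
16. Zhou, L., Walker, H.F.: Residual smoothing techniques for iterative methods. SIAM J. Sci. Comput. **15**, 297–312 (1994)
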